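# Near-Optimal Safety Filters for Linear-Gaussian Systems in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—A safety filter can admit an action only if it finds a policy that keeps the system safe afterwards. We study how closely the best such policy can be approached for linear systems with Gaussian noise, convex constraints and a joint chance constraint. We give an algorithm that competes with *all* nonlinear feedback policies facing a noise variance larger by a factor $1+\eta$. It loses the same factor, plus a small additive error, in risk and cost. For fixed $\eta$, its running time is quasi-polynomial in the dimension and the horizon. The algorithm yields a filter that modifies nominal actions almost minimally. We also show that the noise margin cannot be dropped. For inverse-polynomial $\eta$, it is PSPACE-hard to distinguish systems that can be kept safe with probability $0.99$ from systems in which every policy fails with probability $0.99$.

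## I. INTRODUCTION

Safety filters let a learning agent act freely as long as a backup policy can still prevent failure. Curi, Lederer, Hirche and Krause [1] develop this idea for stochastic systems. Their goal is optimal performance subject to a bound on the probability that any state of a $K$-step trajectory is unsafe. Since this problem is difficult, they use a sufficient drift condition and learn the backup policy. This leaves open how much conservatism tractability requires. The question already arises for known linear dynamics with Gaussian noise, the standard model of stochastic predictive control [2].

*Related work:* Dynamic programming treats joint chance constraints exactly [3], [4], [5], but gridding is exponential in the dimension. For linear systems, the optimal safety probability is known to be log-concave in the state [6]. Scalable methods nevertheless restrict the policy to be open-loop or affine [6], [7]. Polynomial decision rules [8], [9] enlarge this class, but we know of no dimension-efficient degree bound for them under chance constraints. Scenario trees are exponential in the horizon [10]. Recent recursive gradient methods avoid this for convex multistage problems, at a cost exponential in a power of the inverse accuracy [11].

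Filters preserve optimality under almost-sure constraints if the maximal invariant set is available [12]. Under probabilistic constraints, the classical guarantees of safety and maximal permissiveness cannot both be retained [13]. Known hardness results cover the verification of control invariance [14] and multistage programs with decision-dependent probabilities [15]. Neither covers additive Gaussian noise.

*Our contributions:* Let $n$ bound the dimension, the horizon and the magnitudes of the data. We measure conservatism by the factor by which the noise variance of the competing policies is increased, and establish three regimes.

| Variance factor | Complexity | Result |
|---|---|---|
| logarithmic (symmetric polytopes, $x_0=0$) | polynomial | Proposition IV.2 |
| $1+\eta$, with additive error $\varepsilon$ | $(n/\varepsilon)^{O(\eta^{-1}\log(n/\varepsilon))}$ | Theorems IV.1, IV.2 |
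| $1+n^{-2}$ | PSPACE-hard | Theorem V.1 |

The second row is the main result. To our knowledge, it is the first approximation scheme against all feedback policies that is subexponential in both dimension and horizon. It does not require a stable system.

The proof combines two known ideas. Föllmer's drift [16], [17] turns conditioning into a control problem, in the spirit of Borell's proof of the Prékopa–Leindler inequality [18]. Gaussian smoothing yields low-degree approximations, as in learning theory [19], [20]. We show that the two operations together preserve causality and the system equations. Our lower bound builds on interactive proofs [21], [22], whose use for stochastic optimization goes back at least to [23].

Section II states the problem, and Section III reduces it to a convex program. Section IV derives safe policies and the filter. Section V proves hardness, and Section VI concludes.

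## II. PROBLEM STATEMENT AND BACKGROUND

Consider the system
$$x_{k+1}=Ax_k+Bu_k+s\,\omega_k,\qquad k=0,\dots,K-1,\tag{1}$$
with $x_k\in\mathbb R^{d_x}$, $u_k\in\mathbb R^{d_u}$, independent $\omega_k\sim\mathcal N(0,I)$ and a given $x_0\in\mathcal X_{\rm safe}$. The true system has $s=1$, and larger $s$ serves as a benchmark. Any positive definite noise covariance can be brought to this form by a change of coordinates.

A *policy* chooses $u_k\in\mathcal U_k$ as a measurable, possibly randomized function of the past. We write
$$z=(x_1,\dots,x_K,u_0,\dots,u_{K-1}),\qquad \mathcal Z=\mathcal X_{\rm safe}^K\times\mathcal U_0\times\dots\times\mathcal U_{K-1}.$$
Given a trajectory cost $c$, the risk and the expected cost of a policy are
$$p_s(\pi)=\mathbb P(z\notin\mathcal Z),\qquad C_s(\pi)=\mathbb E\big[c(z)\mathbf 1_{z\in\mathcal Z}+\mathbf 1_{z\notin\mathcal Z}\big].$$
Thus a failed run is charged the cost $1$.

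**Definition II.1** ([1]). A policy $\pi$ is *$K$-step $\delta$-safe* if $p_1(\pi)\le\delta$.

We use $|\cdot|$ for Euclidean and operator norms, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ for random vectors.

**Assumption II.1.** The sets $\mathcal X_{\rm safe}$ and $\mathcal U_k$ are nonempty, compact and convex. The cost $c$ is convex and nonnegative everywhere, and $c\le1$ on $\mathcal Z$. A known integer $n\ge2$ bounds $K,d_x,d_u,|A|,|B|$, the Lipschitz constant of $c$, and $\max_{z\in\mathcal Z}|z|$.

An *operation* is a real arithmetic step, a random draw, an evaluation of $c$ or a subgradient, or a Euclidean projection onto $\mathcal X_{\rm safe}$ or onto $\mathcal U_k$ intersected with a box. For polytopes, these projections are quadratic programs. All probabilities include the randomness of the algorithm.

**Remark II.1.** If $x_0=0$, multiplying the noise by $s$ has the same effect on the optimal risk as shrinking all constraint sets by $1/s$. The noise margin can then be read as a relative constraint tightening.

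We address two sub-problems.

*a) Safe policy:* Find a $K$-step $\delta$-safe policy whose cost is nearly optimal among the policies that are safe at $s^2=1+\eta$.

*b) Safety filter:* Make an arbitrary nominal policy safe, changing each action almost as little as the remaining risk allowance permits.

## III. EXPRESSING CHANCE CONSTRAINTS THROUGH A CONVEX PROGRAM

The risk is not convex in the policy. We obtain a convex problem by letting the planner shift the noise at a quadratic price. Section III-A turns any solution into a real policy. Section III-B shows that polynomials of logarithmic degree suffice. Throughout, $\eta,\varepsilon\in(0,1]$.

### A. From Polynomial Plans to Policies

Split each time step into $M$ substeps, indexed by $I_k=\{kM+1,\dots,(k+1)M\}$. Let $b=(b_1,\dots,b_{KM})$ consist of independent standard Gaussian vectors in $\mathbb R^{d_x}$.

A *plan* consists of vector-valued polynomials $x_k,u_k,v_j$ in $b$ of degree at most $D$, with $x_0$ fixed. We require that $x_k,u_k$ depend only on $b_1,\dots,b_{kM}$, that $v_j$ depend only on $b_1,\dots,b_{j-1}$, and that
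$$x_{k+1}=Ax_k+Bu_k+M^{-1/2}\sum_{j\in I_k}(b_j+v_j).\tag{2}$$
Let $\theta$ collect the coefficients of $z$ and $v$ in the orthonormal Hermite basis. The plans form an affine space in $\theta$, and $|\theta|^2=\|z\|^2+\|v\|^2$.

Define $\varphi(t)=-\log(1-t)$ on $[0,1-\varepsilon]$, and continue it by its tangent line. Then $\varphi$ is convex, increasing and $1/\varepsilon$-Lipschitz, and
$$\varphi(t)\le-\log(1-t)\quad(0\le t\le1),\qquad e^{-\varphi(t)}\le(1-t)^++\varepsilon\quad(t\ge0).\tag{3}$$
Our objective is
$$J(\theta)=\tfrac12\|v\|^2+\mathbb E F(z),\qquad F(z)=\varphi(c(z))+\frac{6n^2}{\varepsilon^2}\operatorname{dist}(z,\mathcal Z).\tag{4}$$
The function $F$ is convex and $L$-Lipschitz with $L=7n^2/\varepsilon^2$. In particular, $J$ is convex.

A plan defines a policy $\pi_\theta$. At time $k$, having constructed $b_1,\dots,b_{kM}$, it proceeds as follows.

1. Evaluate $u_k(b)$ and apply its projection onto $\mathcal U_k$.
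2. From the observed states, form $r_k=x_{k+1}-Ax_k-Bu_k(b)$.
3. Draw standard Gaussian vectors $\xi_j$, $j\in I_k$, conditioned on $M^{-1/2}\sum_{j\in I_k}\xi_j=r_k$.
4. Set $b_j=\xi_j-v_j(b_1,\dots,b_{j-1})$ successively for $j\in I_k$.

**Lemma III.1.** Every plan satisfies $1-C_1(\pi_\theta)\ge e^{-J(\theta)}-3\varepsilon$.

*Proof:* First consider the ideal closed loop in which step 1 omits the projection. There $r_k=\omega_k$, so the $\xi_j$ are independent and standard Gaussian. By (2) and induction, the trajectory equals $z(b)$.

The map $b\mapsto\xi=b+v(b)$ is a triangular bijection with Jacobian determinant one. A change of variables and Jensen's inequality give
$$\mathbb E_{\rm ideal}\,e^{-F(z)}=\mathbb E_{b\sim\mathcal N(0,I)}\,e^{-F(z(b))-\langle b,v\rangle-|v|^2/2}\ge e^{-J(\theta)}.\tag{5}$$
Here $\mathbb E\langle b,v\rangle=0$ because $v_j$ is independent of $b_j$.

Put $t=\varepsilon/(6n^2)$, and let $\mathcal G$ be the event that the ideal trajectory has $\operatorname{dist}(z,\mathcal Z)\le t$. Outside $\mathcal G$ we have $e^{-F}\le e^{-1/\varepsilon}\le\varepsilon$. By (3) and (5),
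$$\mathbb E_{\rm ideal}\big[(1-c(z))^+\mathbf 1_{\mathcal G}\big]\ge e^{-J(\theta)}-2\varepsilon.$$

Suppose the real and ideal histories agree and $u_k(b)$ is within $t$ of $\mathcal U_k$. Then their next-state laws differ by at most $nt$ in total variation. We can therefore couple the loops so that the probability of $\mathcal G$ occurring with different state sequences is at most $Knt$.

Ball's bound on Gaussian surface area [24], integrated over parallel sets, gives
$$\mathbb P\big(0<\operatorname{dist}(x,\mathcal X)\le t\big)\le4d_x^{1/4}t$$
for convex $\mathcal X$ and Gaussian $x$ with identity covariance and any mean. Apply it conditionally at each step. Outside events of total probability at most $5n^2t$, the event $\mathcal G$ then implies that the real run is safe and costs at most $c(z)+nt$. The total additional loss is at most $6n^2t=\varepsilon$. ∎

The shift $v$ is never applied to the system. The policy uses it only to interpret the observed noise, and (5) accounts for it through the term $\frac12\|v\|^2$.

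### B. From Arbitrary Policies to Polynomial Plans

We now fix
$$M=\big\lceil10^4(n/\varepsilon)^8\big\rceil,\qquad D=\left\lceil\frac{2\log(21n^3/\varepsilon^3)}{\log(1+\eta)}\right\rceil.\tag{6}$$

**Theorem III.1.** Let $s^2=1+\eta$, and let $\pi$ be any policy with $q:=1-C_s(\pi)\ge\varepsilon$. Then there is a plan with $|\theta|\le3n/\varepsilon$ and
$$J(\theta)\le(1+\eta)\log(1/q)+\varepsilon.$$

*Proof:* Take $g$, $Z=(X,U)$, $X'$, $V$ and $H$ from Lemma A.1 in the appendix. They describe the closed loop of $\pi$ under a measure on which it is almost surely safe. By (A.2), $H\le\log(1/q)\le1/\varepsilon$.

Let $g'$ be a copy of $g$ independent of all these variables, and set
$$b=s^{-1}g+\sqrt{1-s^{-2}}\,g'.$$
Then $b$ is standard Gaussian. Let $\Pi$ be the orthogonal projection onto polynomials in $b$ of degree at most $D$.

Consider a square-integrable $Y$ on the probability space of Lemma A.1, and expand $\mathbb E[Y\mid g]=\sum_\alpha y_\alpha h_\alpha(g)$ in Hermite polynomials. Given $g$, the variables $Y$ and $b$ are independent. Mehler's identity $\mathbb E[h_\alpha(g)\mid b]=s^{-|\alpha|}h_\alpha(b)$, where $|\alpha|$ is the total degree, therefore yields
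$$\mathbb E[Y\mid b]=\sum_\alpha s^{-|\alpha|}y_\alpha h_\alpha(b),\qquad \big\|\mathbb E[Y\mid b]-\Pi Y\big\|\le s^{-D}\|Y\|.\tag{7}$$
If $Y$ is $\mathcal F_j$-measurable, the expansion involves only the first $j$ vectors. Hence $\Pi$ preserves causality. Moreover, $\Pi(sg_j)=b_j$. Applying $\Pi$ to (A.1) shows that
$$z=(\Pi X',\Pi U),\qquad v=\Pi V$$
is a plan.

By (7), (A.3), $s^2\le2$ and (6),
$$L\big\|z-\mathbb E[Z\mid b]\big\|\le L\Big(\frac2{\sqrt{\varepsilon M}}+ns^{-D}\Big)\le\frac{2\varepsilon}3.$$
Since $F$ is convex and $Z\in\mathcal Z$ almost surely, Jensen's inequality and (3) give
$$\mathbb EF(z)\le\mathbb EF(Z)+\tfrac23\varepsilon\le\mathbb E[-\log(1-c(Z))]+\tfrac23\varepsilon.$$
Again by (A.3) and (6),
$$\tfrac12\|v\|^2\le s^2(1+n/\sqrt M)^2H\le s^2H+\varepsilon/3.$$
Adding these bounds and using (A.2) proves the bound on $J$. Finally,
$$|\theta|^2\le(n+1)^2+6/\varepsilon\le9n^2/\varepsilon^2.\qquad∎$$

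The argument has a simple interpretation. A controller that faces less noise than $\pi$ can supply the missing noise in simulation and average the responses of $\pi$. Averaging preserves almost-sure convex constraints and damps high-degree terms geometrically. Projecting states and inputs together keeps the dynamics exact, so an unstable $A$ does not amplify the truncation error.

## IV. NEAR-OPTIMAL SAFE POLICIES AND SAFETY FILTERS

Section IV-A solves the convex program and enforces the chance constraint. Section IV-B uses the resulting policies as backups. Section IV-C examines what degree one already achieves. We abbreviate
$$\mathcal T=(n/\varepsilon)^{O(\eta^{-1}\log(n/\varepsilon))},$$
where the implied constant is absolute.

### A. Computing Safe Policies

**Proposition IV.1.** Let $s^2=1+\eta$. There is a policy $\hat\pi$, computed and executed in $\mathcal T$ operations, with
$$C_1(\hat\pi)\le(1+\eta)\inf_\pi C_s(\pi)+\varepsilon.$$

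*Proof:* Minimize $J$ over the plans with $|\theta|\le R:=3n/\varepsilon$. There are $P\le(KMd_x+1)^D$ Hermite basis functions. Projection onto the feasible set, a ball in an affine space, takes polynomial time in $n$, $M$ and $P$.

One sample of $b$ gives an unbiased subgradient of $J$. Since $\mathbb E\sum_\alpha h_\alpha(b)^2=P$, its second moment is at most $G^2=R^2+L^2P$. After $I$ steps, the averaged iterate of the projected stochastic subgradient method has expected suboptimality at most $2RG/\sqrt I$ [25]. Thus $\mathcal T$ operations give $\hat\theta$ with $\mathbb EJ(\hat\theta)\le\min J+\varepsilon$.

Put $\hat\pi=\pi_{\hat\theta}$, or use any policy if the feasible set is empty. For $q=1-C_s(\pi)\ge\varepsilon$, Lemma III.1, Jensen's inequality and Theorem III.1 give
$$1-C_1(\hat\pi)\ge e^{-\mathbb EJ(\hat\theta)}-3\varepsilon\ge q^{1+\eta}-5\varepsilon.$$
The last bound is trivial for $q<\varepsilon$. Now use $1-q^{1+\eta}\le(1+\eta)(1-q)$ and replace $\varepsilon$ by $\varepsilon/5$. ∎

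For $c=0$, this is a nearly safest policy. For general $c$, a standard dual iteration gives the main result.

**Theorem IV.1.** Let Assumption II.1 hold, $\delta\in(0,1)$ and $s^2=1+\eta$. Suppose that
$$\mathcal S=\{\pi:(1+\eta)\,p_s(\pi)\le\delta-\varepsilon\}$$
is nonempty. Then $\mathcal T$ operations suffice to compute and execute a $K$-step $\delta$-safe policy $\hat\pi$ with
$$C_1(\hat\pi)\le(1+\eta)\inf_{\pi\in\mathcal S}C_s(\pi)+\varepsilon.$$

*Proof:* For $\lambda\ge0$, the quantity $(C_s+\lambda p_s)/(1+\lambda)$ is the expected cost associated with $c/(1+\lambda)$. Hence Proposition IV.1 applies to the Lagrangian.

Set $\lambda_1=0$, $\delta'=\delta-\varepsilon$ and $I=\lceil6/\varepsilon^3\rceil$. In iteration $i\le I$, obtain $\pi_i$ from that proposition with cost $c/(1+\lambda_i)$ and accuracy $\varepsilon/(2+2\lambda_i)$. Simulate it once, let $\chi_i$ indicate failure, and set
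$$\lambda_{i+1}=\big(\lambda_i+\varepsilon(\chi_i-\delta')\big)^+.$$
Since $\lambda_i\le\varepsilon I$, the total work is $\mathcal T$.

Fix $\pi\in\mathcal S$ and put $\bar C=(1+\eta)C_s(\pi)+\varepsilon/2\le5/2$. The proposition gives
$$\mathbb E\big[C_1(\pi_i)+\lambda_i(\chi_i-\delta')\big]\le\bar C.$$
Squaring the update and summing, we obtain
$$0\le\mathbb E\lambda_{I+1}^2\le2\varepsilon\sum_{i=1}^I\big(\bar C-\mathbb EC_1(\pi_i)\big)+I\varepsilon^2\le6\varepsilon I.$$
Let $\hat\pi$ execute a uniformly chosen $\pi_i$. The first two inequalities give $C_1(\hat\pi)\le\bar C+\varepsilon/2$. Since $\lambda_{I+1}\ge\varepsilon\sum_i(\chi_i-\delta')$, we also get
$$p_1(\hat\pi)\le\delta'+\sqrt{6/(\varepsilon I)}\le\delta.\qquad∎$$

The competing policies need not be continuous, Markovian or efficiently computable. The chance constraint is treated jointly, so the risk guarantee loses no factor in the horizon or in the number of constraints.

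### B. Filtering an Arbitrary Nominal Policy

Let $Q_k(x,u)$ be the infimum of the risk over all continuations from $x_k=x$, $u_k=u$, at $s^2=1+\eta$. The filter maintains a backup policy and a risk allowance $\delta_k$, starting from $\delta_0=\delta-\varepsilon$. We update the allowance in the martingale fashion known from stochastic target problems [26].

By the risk of a backup we mean the conditional probability that the run has failed or will fail under it. At every step, the filter estimates the risks it needs by simulation. Polynomially many roll-outs make all estimates of that step accurate to $\varepsilon/(8K)$, except with conditional probability $\varepsilon/(8K)$.

Given a nominal action $\bar u_k\in\mathcal U_k$, the filter acts as follows.

1. For $r=0,\varepsilon,\dots,\lceil2n/\varepsilon\rceil\varepsilon$, form a candidate backup by Proposition IV.1. Use $c=0$, accuracy $\varepsilon/2$, and the first input set $\{u\in\mathcal U_k:|u-\bar u_k|_\infty\le r\}$.
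2. Select the smallest $r$ whose estimated risk is at most $\delta_k$. If there is none, or the run has already failed, keep the inherited backup and its estimate. At $k=0$, any candidate serves as the inherited backup. Let $\hat p_k$ be the estimate for the selected backup.
3. Apply its next input and observe $x_{k+1}$. Estimate the risk $\hat p^-_{k+1}$ of continuing with it, and set $\delta_{k+1}=\delta_k-\hat p_k+\hat p^-_{k+1}$.

**Theorem IV.2.** Suppose that $(1+\eta)\inf_\pi p_s(\pi)\le\delta-2\varepsilon$. For every nominal policy, the filtered policy is $K$-step $\delta$-safe and uses $\mathcal T$ operations. With probability at least $1-\varepsilon$, every input applied before a failure satisfies
$$|u_k-\bar u_k|_\infty\le\varepsilon+\inf\big\{|u-\bar u_k|_\infty:\ u\in\mathcal U_k,\ (1+\eta)Q_k(x_k,u)\le\delta_k-\varepsilon\big\}.\tag{8}$$

*Proof:* If $u$ belongs to the set in (8), every candidate with $r\ge|u-\bar u_k|_\infty$ has risk at most $\delta_k-\varepsilon/2$. It therefore qualifies when the estimates are accurate, which proves (8). For the same reason, the event $\mathcal E$ that no candidate qualifies at $k=0$ has probability at most $\varepsilon/8$.

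The slack $\delta_k-\hat p_k$ is nonnegative when a candidate qualifies and unchanged when the backup is kept. Initially it is at least $-1$. Since $\hat p^-_K$ is the failure indicator,
$$\mathbf 1_{z\notin\mathcal Z}\le\delta_K+\mathbf 1_{\mathcal E}.$$
The true risks satisfy $\mathbb E[p^-_{k+1}-p_k]=0$ by the tower property. The largest estimation error of a step has expectation at most $\varepsilon/(4K)$. Hence $\mathbb E\delta_K\le\delta_0+\varepsilon/2$, and the failure probability is at most $\delta$. ∎

Inequality (8) compares the filter with one that knows the optimal risk of every action at the benchmark noise level. It is relative to the running allowance and does not claim that this way of spending risk maximizes return.

**Remark IV.1.** Suppose the true dynamics $f^\star$ are unknown, and a calibrated model as in [1] gives $|f^\star(x,u)-Ax-Bu|\le\kappa$ on safe states and admissible inputs. Then our policies fail with probability at most $(\sqrt\delta+\kappa\sqrt K/2)^2$. Indeed, the two trajectory laws, stopped at failure, have Hellinger affinity at least $e^{-K\kappa^2/8}$. The square roots of their densities are therefore within $\kappa\sqrt K/2$ in $L^2$, and the triangle inequality on the failure event gives the claim.

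### C. The Conservatism of Linear Feedback

The same change of measure bounds the conservatism of the customary design, which combines linear disturbance feedback with a union bound.

**Proposition IV.2.** Let $x_0=0$, $\mathcal Z=\{z:|a_i^\top z|\le1,\ i=1,\dots,m\}$ and $s^2=8\log(2m/\delta)$. If some policy has $p_s(\pi)\le0.1$, then a second-order cone program yields a saturated linear disturbance feedback that is $K$-step $\delta$-safe.

*Proof:* Apply Lemma A.1 with $c=0$. For large $M$, it gives $\|V\|\le0.46s$ and $\|a_i^\top(X',U)\|\le1.05$. Project $(X',U)$ and $V$ onto the linear functions of $g$, obtaining $\mathbf Zg$ and $\mathbf Vg$. The matrix $\mathbf V$ is strictly block lower triangular, with $|\mathbf V|\le0.46s$.

For standard Gaussian $\xi$, put $z=\mathbf Z(sI+\mathbf V)^{-1}\xi$. By (A.1), this trajectory is causal and satisfies the true dynamics with $\omega_k=M^{-1/2}\sum_{j\in I_k}\xi_j$. Each $a_i^\top z$ has standard deviation at most $1.05/(0.54s)<2/s$.

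Taking the conditional expectation given $\omega$ produces a linear disturbance feedback with no larger variances. Finding a linear feedback with all these standard deviations at most $2/s$ is a second-order cone program. Any solution violates a constraint with probability at most $2me^{-s^2/8}=\delta$. Saturation does not affect the other runs. ∎

## V. HARDNESS WITHOUT A NOISE MARGIN

We now show that convexity and Gaussian smoothing alone do not make the problem tractable. Here $n$ is given in unary, so the hardness does not come from large numbers.

**Theorem V.1.** Fix $\delta\in(0,1/2)$ and let $s^2=1+n^{-2}$. It is PSPACE-hard to distinguish the following cases:

- (a) some policy has $p_s(\pi)\le\delta$;
- (b) every policy has $p_1(\pi)\ge1-\delta$.

This holds for nilpotent $A$, a fixed box of inputs and a polytopic safe set.

*Proof:* Given a quantified Boolean formula, take the graph of Lemma A.2 with soundness error $\delta/8$. It uses $T$ coins. Let $m\ge1$ be the number of edges leaving test vertices, and put $\tau=1/(8m)$.

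*Step 1: A convex penalty.* Encode coin $i$ by the sign of a standard Gaussian $w_i$. The controller chooses a flow $f_e\ge0$ on every edge. Flows leaving a choice vertex of time $t$ are committed after seeing $w_1,\dots,w_t$. All other flows are committed at time $T$.

For a test edge $e$ reading coin $i$, let $w_e=\pm w_i$, with the sign chosen so that $w_e>0$ when the edge disagrees with the coin. Let ${\rm in}(v)$ and ${\rm out}(v)$ be the flows into and out of $v$, with ${\rm in}({\rm source})=1$. Define
$$G=\sum_{e\ {\rm test}}(w_e+\tau f_e)^++\tau\sum_{v\ {\rm nonsink}}\big({\rm out}(v)-{\rm in}(v)\big)^++\tau\big(1-{\rm in}({\rm accept})\big)^+.$$
Thus $G=\sum_j\ell_j(w,f)^+$ with affine functions $\ell_j$. The baseline $G_0=\sum_{e\ {\rm test}}w_e^+$ has mean $\mu=m/\sqrt{2\pi}$.

If the formula is true, send unit flow along the path of an always-accepting strategy. This respects the commitment times, and $G-G_0\le\tau\sum_e\mathbf 1_{|w_e|\le\tau}$. Hence
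$$\mathbb EG\le\mu+m\tau^2=\mu+\tau/8.\tag{9}$$

For arbitrary flows, consider the walk that obeys the coins at test vertices and chooses edges proportionally to $f$ at choice vertices. It takes a fixed edge if the outgoing flow vanishes. Let $a(v)\in[0,1]$ be its acceptance probability from $v$, given the coins and flows. For every nonsink $v$,
$$\sum_{e=(v,v')}f_e\,a(v')\le{\rm out}(v)\,a(v)+\sum_{e=(v,v')\ {\rm test}}f_e\mathbf 1_{w_e>0}.$$
Summing over $v$ gives
$${\rm in}({\rm accept})-a({\rm source})\le\sum_{v\ {\rm nonsink}}\big({\rm out}(v)-{\rm in}(v)\big)^++\sum_{e\ {\rm test}}f_e\mathbf 1_{w_e>0}.$$
Since $(w_e+\tau f_e)^+\ge w_e^++\tau f_e\mathbf 1_{w_e>0}$, it follows that
$$G\ge G_0+\tau\big(1-a({\rm source})\big).\tag{10}$$

*Step 2: A joint chance constraint.* Run $N$ copies with independent Gaussians. Choose a rational $\beta$ with $|\beta-\mu-\tau/4|\le\tau/16$. At time $T$, the controller chooses additional variables $y_j\ge0$, one for each term of each copy. Require
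$$\ell_j(w,f)-y_j\le0\quad\text{for all }j,\qquad\sum_jy_j-N\beta\le0.\tag{11}$$
Let $\alpha$ be the reciprocal of the number of these inequalities.

Both $G_0$ and the penalty in (9) have second moment at most $4m^2$. By Chebyshev's inequality, for a polynomial $N\ge32/\tau$, each of their averages is within $\tau/16$ of its mean except with probability $\delta/8$. For a true formula, the choice $y_j=\ell_j^+$ therefore satisfies (11) except with probability $\delta/8$.

Suppose the formula is false. Condition on all randomness except the signs of one copy. The walk in that copy is then a randomized strategy, so $\mathbb E\,a({\rm source})\le\delta/8$. This holds even if the controller correlates the copies.

If (11) holds up to an error of $2\alpha$ per inequality, the average of $G$ is at most $\beta+2/N\le\mu+3\tau/8$. If also the average of $G_0$ is at least $\mu-\tau/16$, then (10) forces the average of $a({\rm source})$ above $1/2$. By Markov's inequality, this relaxed form of (11) has probability at most $3\delta/8$.

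*Step 3: The linear system.* Take $K=T+1$. Each input $u_k$ has one coordinate in $[0,R]$ for every variable $f_e,y_j$. A variable is read only from the input at its commitment time. The state has three parts, and every coordinate receives unit noise.

- A source $\zeta_k\in\mathbb R^N$ has zero drift. For $1\le i\le T$, the vector $\zeta_i$ supplies $w_i$ for all copies.
- A delay line of $K$ blocks is fed with $\Gamma(\zeta_k,u_k)$, where $\Gamma$ is a gain.
- A clock is a delay line of $K+1$ scalars with no input. Its first cell initially contains $\Gamma$.

All other initial values are zero. The matrix $A$ is nilpotent. Up to accumulated noise, the main delay line at time $K$ contains $\Gamma$ times all the variables in (11), and the last clock cell $\gamma_k$ equals $\Gamma\mathbf 1_{k=K}$.

To define $\mathcal X_{\rm safe}$, evaluate each left-hand side in (11) on the corresponding cells divided by $\Gamma$. Require the result to be at most
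$$\alpha+\Omega(1-\gamma/\Gamma),$$
where $\gamma$ is the last clock cell. Also require $|x|_\infty\le\Gamma(R+1)$.

Choose the parameters in the following order.

1. Choose $R\ge2$ so that $|\zeta_k|_\infty\le R-1$ for all $k\le K$, except with probability $\delta/8$.
2. Choose $\Omega$ to bound the left-hand sides in (11) in absolute value on arguments in $[-R,R]$.
3. Choose $\Gamma$ so that, except with probability $\delta/8$, accumulated noise never changes one of these inequalities by more than $\alpha$, or a cell by more than $\Gamma$.

The accumulated noise in a cell has variance at most $K$, so all parameters can be polynomially bounded. On these good events, the inequalities derived from (11) hold automatically before time $K$.

For a true formula, the policy above, with $y$ clipped to its box, has $p_1\le3\delta/8$. For a false formula, safety at time $K$ implies the relaxed form of (11) unless the read-out fails. The probability of safety is therefore at most $\delta/2$, which gives (b).

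Finally, take a polynomial $n\ge2/\delta$ satisfying Assumption II.1. By Pinsker's inequality, increasing the variance of the $Kd_x\le n^2$ noise coordinates to $1+n^{-2}$ changes any probability by at most $1/n$. Thus a true formula gives (a). ∎

Theorem IV.1 and a simulation of its policy distinguish the two cases when $\delta$ is small. Unless PSPACE $=$ BPP, no randomized Turing algorithm can therefore achieve its guarantee in time polynomial in $n/(\eta\varepsilon)$.

The obstruction also applies to learned backups. Suppose every instance of type (a) had a polynomial-size circuit controller that is safe on the true system with probability at least $2\delta$. A verifier could check that controller by simulation, which would give PSPACE $=$ MA.

## VI. CONCLUSION

For linear-Gaussian systems with convex constraints, any fixed noise margin makes it possible to compete with all feedback policies in quasi-polynomial time. This yields near-optimal safe policies and almost minimally invasive filters. With a sufficiently small inverse-polynomial margin, even a coarse decision about safety is PSPACE-hard.

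These are complexity results, and the constants in (6) are not intended for implementation. Nonlinear model errors are covered only as perturbations. Whether polynomial time is possible for every fixed $\eta$ remains open.

## APPENDIX

We use Föllmer's theorem in the following form [16], [17]. Let $W$ be the canonical Brownian motion on $[0,K]$ under $\mathbb P$, and let $\mathbb Q$ have a bounded density with respect to $\mathbb P$. Then there is a progressively measurable process $\alpha_t$ such that $W_t-\int_0^t\alpha_r\,dr$ is a $\mathbb Q$-Brownian motion in the canonical filtration, and
$${\rm KL}(\mathbb Q\,\|\,\mathbb P)=\tfrac12\,\mathbb E_{\mathbb Q}\int_0^K|\alpha_t|^2dt.$$

**Lemma A.1.** Let $q=1-C_s(\pi)>0$ and $M\ge1$. There are a number $H\ge0$ and a probability space with a filtration $(\mathcal F_j)_{j=0}^{KM}$ carrying the following variables:

- standard Gaussian vectors $g_j$, each $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$;
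- $\mathcal F_{kM}$-measurable vectors $X_k,X'_k,U_k$, with $X_0=X_0'=x_0$ and $Z=(X,U)\in\mathcal Z$ almost surely;
- $\mathcal F_{j-1}$-measurable vectors $V_j$.

They satisfy
$$X'_{k+1}=AX'_k+BU_k+M^{-1/2}\sum_{j\in I_k}(sg_j+V_j),\tag{A.1}$$
$$H+\mathbb E[-\log(1-c(Z))]\le\log(1/q),\tag{A.2}$$
$$\|V\|\le s(1+n/\sqrt M)\sqrt{2H},\qquad\|X-X'\|\le s\sqrt{2H/M}.\tag{A.3}$$

*Proof:* Fix a random seed for which $\pi$ has $q':=1-C_s\ge q$. Drive (1) with $\omega_k=W_{k+1}-W_k$, and call its trajectory $Z=(X,U)$. Define
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{(1-c(Z))\mathbf 1_{Z\in\mathcal Z}}{q'},\qquad H={\rm KL}(\mathbb Q\,\|\,\mathbb P).$$
We work under $\mathbb Q$. Then $Z\in\mathcal Z$ almost surely, and the definition of $H$ gives (A.2).

Let $\mathcal F_j$ be the canonical filtration at time $j/M$. With Föllmer's drift, put $a_0=0$ and
$$a_j=\sqrt M\int_{(j-1)/M}^{j/M}\alpha_t\,dt,\qquad g_j=\sqrt M\,\big(W_{j/M}-W_{(j-1)/M}\big)-a_j.$$
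The $g_j$ have the stated law, and the Cauchy–Schwarz inequality gives $\|a\|^2\le2H$. Moreover,
$$X_{k+1}=AX_k+BU_k+sM^{-1/2}\sum_{j\in I_k}(g_j+a_j).$$

Since $a_j$ is only $\mathcal F_j$-measurable, we delay it by one substep. For $j\in I_k$, set
$$X'_k=X_k-sM^{-1/2}a_{kM},\qquad V_j=s\Big(a_{j-1}\mathbf 1_{j\ne kM+1}+\frac{Aa_{kM}}M\Big).$$
Then $V_j$ is $\mathcal F_{j-1}$-measurable, and substitution gives (A.1). The two terms of $V$ have norms at most $s\|a\|$ and $sn\|a\|/\sqrt M$. Also $\|X-X'\|\le s\|a\|/\sqrt M$. This proves (A.3). ∎

The next lemma restates the Shamir–Shen protocol as a game on a small graph.

**Lemma A.2.** Fix $\vartheta>0$. From a quantified Boolean formula, one can construct in polynomial time a directed acyclic graph with one source, an accepting sink and a rejecting sink, using $T$ fair coins. Each nonsink is of one of two types.

- A *test vertex* has two outgoing edges, and a specified coin selects between them.
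- A *choice vertex* has a time $t\in\{0,\dots,T\}$. A strategy selects an outgoing edge knowing the first $t$ coins. All preceding tests read only these coins.

If the formula is true, some deterministic strategy always reaches the accepting sink. Otherwise, every randomized strategy reaches it with probability at most $\vartheta$.

*Proof:* Take a prenex formula in 3-CNF. Replace the occurrences of each variable by fresh, innermost existential copies, tied to the original by a cycle of implications. Every variable then occurs at most three times. The product of the arithmetized clauses thus has degree at most three in each variable.

Apply Shen's protocol [22] over a field $\mathbb F$ of order $2^\ell$. In each of polynomially many rounds, the prover sends a univariate polynomial $h$, here of degree at most three. Depending on the round, the verifier compares its current claim with
$$h(0)h(1),\qquad 1-(1-h(0))(1-h(1)),\qquad\text{or}\qquad(1-r)h(0)+rh(1),$$
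where $r$ is a specified earlier challenge. It then reveals $\ell$ new coins, forming $r'\in\mathbb F$, and adopts the claim $h(r')$. At the end, it evaluates the product of the clauses at specified challenges and compares it with the claim.

The protocol has perfect completeness. Its soundness error is at most three times the number of rounds divided by $|\mathbb F|$, so a field of polynomial size suffices.

The verifier can reread earlier coins and multiply the clauses one at a time. It therefore stores only counters and a constant number of field elements. Its configuration graph, including a step counter, is acyclic and has polynomial size. Messages give the choice vertices, and coin readings give the test vertices. ∎
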